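# Critical Curvature in Event-Triggered Newton-Based Extremum Seeking without Washout

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how flat a scalar quadratic map can be before event-triggered Newton-based extremum seeking, without a washout filter, stops working. For a fixed tuning, a nonzero extremum value and a large dither frequency $\omega$, we find a sharp critical Hessian of order $1/\omega$ in closed form. At a fixed factor above it, solutions from an explicit set of initial conditions settle near the optimizer, and their average rate obeys a sharp limit proportional to the Hessian. Below it, every solution whose Hessian estimate starts with the correct sign escapes or makes recurrent errors of order at least $\sqrt\omega$. The threshold disappears if the trigger is tested only four times per dither period and the extremum value has the sign of the Hessian. With the Riccati filter in its linear form, one explicit tuning then gives a locally exponentially stable periodic solution for arbitrarily small Hessians. It retains half of the assigned rate down to Hessians of order $1/\omega^4$.

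**Keywords:** Extremum Seeking, Event-Triggered Control, Riccati Filter, Averaging Theory, Fold Bifurcation.

## 1. Introduction

Extremum seeking dates back to Leblanc (1922), and its modern stability theory to Krstić and Wang (2000). In its gradient form, it slows down as the map flattens. Newton-based schemes counter this by estimating the Hessian (Moase et al., 2010) and inverting the estimate with a Riccati filter (Ghaffari et al., 2012). McNamee et al. (2024) proved semiglobal practical stability of the scalar loop on strictly convex maps.

In networked implementations, actuator updates can be saved by event triggering (Tabuada, 2007), with the trigger monitored continuously or periodically (Heemels et al., 2013). Both options have been applied to gradient extremum seeking (Rodrigues et al., 2025a). Rodrigues et al. (2025b) introduced the Newton version studied here, called SET-NewtonES, and later treated several inputs (Rodrigues et al., 2026a). Its stated advantage is a convergence rate that the user assigns regardless of the Hessian.

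These Newton results fix the map and then take the dither sufficiently fast. They do not say which Hessians a given controller can handle. For gradient schemes, explicit sufficient conditions are known (Zhu and Fridman, 2022; Rodrigues et al., 2026b). Periodic solutions of gradient schemes have also been studied by bifurcation analysis (Nguyen et al., 2023), and by return maps and half-period symmetry (Karafyllis and Krstić, 2026). We use the last two tools as well. We know of no earlier sharp stability boundary of this kind for the Newton loop.

In this paper, we compute that boundary for flat maps and fast dither, when no washout filter is present. The extremum value produces a ripple in the parameter estimate. This ripple lowers the Hessian estimate, which raises the gain and hence the ripple. Theorem 1 locates the curvature at which this feedback runs away. Theorem 2 shows that, under a sign condition, a quarter-period hold reverses the feedback. The sampled loop can therefore be stable where the continuous law it emulates is not.

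*Notation:* A prime denotes $d/ds$, where $s=\omega t$, and $\langle f\rangle$ is the mean over one period. A function is *antiperiodic* if $f(s+\pi)=-f(s)$. Such a function has zero mean and a unique antiperiodic primitive.

## 2. Problem Formulation

### 2.1 Map and Gradient Estimate

As in Rodrigues et al. (2025b), let

$$y=Q^*+\frac{H^*}{2}(\theta-\theta^*)^2,\qquad \theta=\hat\theta+a\sin\omega t,\qquad \hat G=a\sin(\omega t)\,y, \tag{1}$$

where $Q^*$, $\theta^*$ and $H^*\ne0$ are unknown.

### 2.2 Riccati Filter and its Linear Form

The inverse Hessian is estimated by

$$\dot\Gamma=\omega_r\Gamma-\omega_r\hat H\Gamma^2,\qquad \hat H=-\frac{8}{a^2}\cos(2\omega t)\,y. \tag{2}$$

The reciprocal $h=1/\Gamma$ satisfies

$$\dot h=\omega_r(\hat H-h). \tag{3}$$

For the continuous law $\dot{\hat\theta}=-K\Gamma\hat G$, classical averaging predicts the *assigned rate* $\lambda=a^2K/2$.

## 3. Two Implementations of the Event Trigger

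For $t\in[t_k,t_{k+1})$, with $t_0=0$, the control and its error are

$$\dot{\hat\theta}=-K\Gamma(t_k)\hat G(t_k),\qquad e(t)=\Gamma(t_k)\hat G(t_k)-\Gamma(t)\hat G(t). \tag{4}$$

The triggering condition is

$$\beta|e|>\sigma|\hat G|+\epsilon,\qquad \sigma,\beta>0,\quad \epsilon\ge0. \tag{5}$$

SET-NewtonES has $\epsilon=0$. Events can then accumulate at the zeros of $\hat G$. Rodrigues et al. (2026b) point this out for the gradient scheme and prevent it with $\epsilon>0$. We cover both choices.

**Definition 1 (continuous monitoring).** The time $t_{k+1}$ is the infimum of the times $t>t_k$ at which (5) holds. If $\epsilon=0$, we admit every continuation past accumulation points such that:

- $\dot{\hat\theta}=-K(\Gamma\hat G+e)$ and $\beta|e|\le\sigma|\hat G|$;
- on each compact interval where $\hat G\ne0$, the events are finite in number and follow the rule.

The continuous law $e\equiv0$ is also admitted. Solutions are considered on $[0,\infty)$ unless they *escape*, meaning that $(\hat\theta,\Gamma)$ becomes unbounded in finite time.

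**Definition 2 (quarter-period monitoring).** Condition (5), with $\epsilon=0$, is tested only at $t=j\pi/(2\omega)$, $j\in\mathbb N$. The filter is implemented as (3). At a test, $\Gamma\hat G$ is evaluated as $\hat G/h$, and as zero if $\hat G=0$. The state $h$ may cross zero between tests.

## 4. Time-Scaling and Average System for Flat Maps

Let $Q^*\neq0$, and define

$$\mathcal H=\frac{a^2\omega|H^*|}{4\omega_r|Q^*|},\quad r=\frac{\omega_r}{\omega},\quad \nu=\frac{\lambda}{2\omega_r},\quad \gamma=2\nu^2+\frac83\nu,\quad \chi=\operatorname{sgn}(Q^*H^*). \tag{6}$$

Thus $\mathcal H$ measures the Hessian in units of order $1/\omega$. In the variables

$$\psi=\frac{\theta-\theta^*}{a},\quad \eta=\frac{\mathcal Hh}{H^*},\quad v=\frac{Ke}{a\omega_r},\quad Y=\frac y{Q^*}=1+2\chi r\mathcal H\psi^2,$$

the closed loop is exactly

$$\psi'=\cos s-\chi\nu\frac{Y\sin s}{\eta}-rv,\qquad \eta'=-2\chi Y\cos2s-r\eta. \tag{7}$$

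Under Definition 1,

$$|v|\le\frac{K}{a\omega_r\beta}\big(\sigma a|Q^*Y\sin s|+\epsilon\big). \tag{8}$$

The oscillations in (7) do not vanish as $r\to0$, so we remove them before averaging. For $m>1$, put $\eta_m=m-\chi\sin2s$ and $D=\sqrt{m^2-1}$. Let $\psi_m$ be the antiperiodic solution of

$$\psi_m'=\cos s-\chi\nu\sin s/\eta_m .$$

The coordinates $(z,m)$ defined by $\eta=\eta_m(s)$ and $\psi=z+\psi_m(s)$ satisfy

$$m'=-r\big(\eta+4\mathcal H\psi^2\cos2s\big),\qquad z'=-r\Big(2\nu\mathcal H\frac{\psi^2\sin s}{\eta}+v\Big)-m'\,\partial_m\psi_m. \tag{9}$$

The mean of $\hat H/H^*$ is $\Phi(m)=-4\langle\psi_m^2\cos2s\rangle$. To evaluate it, note that $\eta_m\psi_m'=N'$, where

$$N=m\sin s+\chi\big(\tfrac23\cos^3s+\nu\cos s\big).$$

Two integrations by parts give

$$\Phi=2\chi\langle\eta_m'\psi_m^2\rangle=4\chi\langle N\psi_m'\rangle=1+2\nu-4\nu\langle N\sin s/\eta_m\rangle .$$

Here $2N\sin s=m(1-\cos2s)+\chi(\tfrac13+\nu+\tfrac13\cos2s)\sin2s$. The product of $\cos2s$ with any function of $\sin2s$ has zero mean. Also, $\langle1/\eta_m\rangle=1/D$ and $\langle\chi\sin2s/\eta_m\rangle=m/D-1$. Therefore,

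$$\Phi(m)=1+\gamma-\frac{\gamma m}{D},\qquad \frac{d\Phi}{dm}=\frac{\gamma}{D^3}. \tag{10}$$

Next, $\sin s/\eta_m$ is a multiple of $(\psi_m-\sin s)'$, so

$$\langle\psi_m\sin s/\eta_m\rangle=\langle\sin^2s/\eta_m\rangle=\frac1{2D}.$$

Moreover, $8\langle\psi_m\partial_m\psi_m\cos2s\rangle=-d\Phi/dm$. Appendix A shows that the mean of $v$ tends to zero. The remaining terms are antiperiodic, so the average of (9), in the time $t$, is

$$\dot m_{\rm av}=\omega_r\big(\mathcal H\Phi(m_{\rm av})-m_{\rm av}\big),\qquad \dot z_{\rm av}=-\mathcal H\Big(\frac{\lambda}{D}+\frac{\omega_r\gamma}{D^3}\Big)z_{\rm av}, \tag{11}$$

with $D$ evaluated at $m_{\rm av}$.

The function $\Phi(m)/m=(1+\gamma)/m-\gamma/D$ increases until $(D/m)^3=\gamma/(1+\gamma)$ and then decreases to zero. Its maximum is $1/\mathcal H_c$, where

$$\boxed{\ \mathcal H_c=\big[(1+\gamma)^{2/3}-\gamma^{2/3}\big]^{-3/2}>1.\ } \tag{12}$$

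For $\mathcal H>\mathcal H_c$, the equation $\mathcal H\Phi(m)=m$ has two roots $1<m_-<m_+$. For $\mathcal H<\mathcal H_c$, it has none.

## 5. Stability Analysis

We use the following assumptions.

**(A1)** The output (1) is demodulated directly, without noise, delay or prefiltering.

**(A2)** The parameters $a,K,\omega_r$ are positive, and $H^*\Gamma(0)>0$.

**(A3)** The quantities $a,K,\omega_r,\sigma,\beta,\epsilon$, $Q^*\ne0$ and $\operatorname{sgn}H^*$ are fixed as $\omega\to\infty$. The size of $H^*$ is specified through $\mathcal H$.

**Theorem 1.** *Consider continuous monitoring under (A1)–(A3).*

*(i) Fix $\mathcal H>\mathcal H_c$, any $\hat\theta(0)-\theta^*$, and any $H^*\Gamma(0)\in(0,\mathcal H/m_-)$. The solution of (11) with the same initial data converges to $(z,m)=(0,m_+)$. For large $\omega$ no solution of the loop escapes and, uniformly over solutions,*

$$\sup_{t\ge0}|(z,m)-(z_{\rm av},m_{\rm av})|\to0\quad\text{as }\omega\to\infty .$$

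*In particular, $\limsup_{t\to\infty}|\theta-\theta^*|<2a$ for large $\omega$.*

*(ii) In case (i), the asymptotic decay rate $\lambda_\theta$ of $z_{\rm av}$ satisfies*

$$\lambda_\theta<\frac{a^2\omega|H^*|}{2\sqrt3\,|Q^*|}. \tag{13}$$

*The constant is the best one valid for all tunings and all $\mathcal H>\mathcal H_c$.*

*(iii) For each $\mathcal H_0<\mathcal H_c$ there are $c,\omega_0>0$ with the following property. If $\omega\ge\omega_0$ and $0<\mathcal H\le\mathcal H_0$, then every solution, from any initial condition allowed by (A2), either escapes or satisfies*

$$\limsup_{t\to\infty}|\theta(t)-\theta^*|\ge c\,a\sqrt{\omega/\omega_r}. \tag{14}$$

**Proof.** See Appendix A. □

The threshold does not depend on $\sigma$, $\beta$ or $\epsilon$, and it also applies to the continuous law. It is compatible with the theorems for a fixed map, in which $\mathcal H\to\infty$.

The next result involves no limit.

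**Theorem 2.** *Consider quarter-period monitoring under (A1)–(A2). Suppose that $Q^*H^*\ge0$ and*

$$\frac{\omega_r}{12}\le\lambda\le\omega_r\le\frac{\omega}{50},\qquad \frac\beta\sigma>2|H^*|+\frac{3K|Q^*|}{\omega}. \tag{15}$$

*Then the loop has a locally exponentially stable solution of period $2\pi/\omega$. With $\kappa=KQ^*/(\omega H^*)$, this solution satisfies*

$$|\theta-\theta^*|\le a\big(1.02+0.7\sqrt\kappa\big),\qquad |y-Q^*|\le1.05\,a^2|H^*|+\frac\lambda\omega|Q^*|. \tag{16}$$

*Its local convergence rate exceeds $\lambda/2$ whenever*

$$|H^*|\ge\frac{8\omega_r^6|Q^*|}{a^2\lambda^2\omega^4}. \tag{17}$$

**Proof.** See Appendix B. □

Condition (15) needs only upper bounds on $|H^*|$ and $|Q^*|$. The sign condition holds when a nonnegative cost is minimized. In general, it can be enforced by subtracting from $y$ a known lower bound on a minimum, or a known upper bound on a maximum.

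In the limit (A3), the improvement is also nonlocal.

**Proposition 1.** *Consider quarter-period monitoring under (A1)–(A3), with $Q^*H^*>0$ and without requiring (15). Fix any $\mathcal H>0$, any $\hat\theta(0)-\theta^*$ and any $H^*\Gamma(0)>0$. For large $\omega$,*

$$\limsup_{t\to\infty}|\theta-\theta^*|\le a\big(1.02+0.7\sqrt\kappa\big).$$

**Proof.** See Appendix B. □

The proof shows why the hold helps. In the limit, a normalized held control of size $b$ multiplies the Hessian estimate by $1+40b/(9\pi)$, so a larger ripple now lowers the gain. It also multiplies the effective dither at the sampling instants by $1+\pi b/4$. The ratio of the second factor to the first stays between $9\pi^2/160\approx0.555$ and $1$. Hence the rate survives even though the Hessian estimate can be far from $H^*$.

The improvement is not merely due to replacing (2) by (3). For fixed $\mathcal H>1$ and large $\omega$, the periodic solution has $m>\mathcal H$ at the peaks of the dither, and $m'=\mathcal O(r)$ by (9). Thus $h$ never vanishes on it, and the Riccati form works throughout $1<\mathcal H<\mathcal H_c$.

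## 6. Numerical Example

We evaluate the formulas on the data of Rodrigues et al. (2025b): $H^*=-0.15$, $Q^*=7$, $a=0.1$, $K=18$ and $\omega_r=1$. No simulation is involved. Here $\lambda=0.09$, $\gamma=0.12405$ and $\mathcal H_c\approx1.317$. The asymptotic boundary $\mathcal H=\mathcal H_c$ corresponds to $\omega\approx2.46\times10^4$ rad/s.

That paper uses $\omega=3$ rad/s, which we can treat directly. In (3), the constant $Q^*$ produces a sinusoid of amplitude $8\omega_r|Q^*|/(a^2\sqrt{4\omega^2+\omega_r^2})$. The rest of $h$ is ultimately bounded by $4|H^*|a^{-2}\limsup|\theta-\theta^*|^2$. If $\Gamma$ stays finite, then $h$ keeps its sign, which forces

$$\limsup_{t\to\infty}|\theta-\theta^*|^2\ge\frac{2\omega_r|Q^*|}{|H^*|\sqrt{4\omega^2+\omega_r^2}}>3.9^2 .$$

Convergence to a small neighborhood with these data therefore requires something absent from (1)–(2), such as additional filtering.

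Now replace $y$ by $y-14$. This enforces the sign condition and leaves the boundary unchanged. With quarter-period monitoring, $\omega=50$ rad/s and $\beta/\sigma=8$, both (15) and (17) hold. Theorem 2 gives a periodic solution with $|\theta-\theta^*|\le0.39$ and a local rate above $0.045\ \mathrm s^{-1}$. The frequency is about 490 times lower than the boundary for continuous monitoring.

## 7. Conclusion

On scalar quadratic maps with a nonzero extremum value, continuously monitored SET-NewtonES has a sharp critical curvature at high dither frequency. Its average rate also has a limit proportional to the Hessian. Under a sign condition, testing the same trigger every quarter period removes the critical curvature. Schemes with a washout filter, which rejects $Q^*$, fall outside Theorem 1. The critical case $\mathcal H=\mathcal H_c$ and multivariable maps are not treated here.

## Appendix A. Proof of Theorem 1

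We first average the triggering error and then prove the three claims in order.

### A. Mean of the Triggering Error

Suppose a period begins with $(z,m)=(z_0,m_0)$ in a compact subset of $\mathbb R\times(1,\infty)$. We claim that the integral of $v$ over that period tends to zero with $r$, uniformly. This is trivial if $e\equiv0$.

By (8)–(9), $v$ is bounded over the period, and $z'$, $m'$, $Y-1$ and $Y'$ are $\mathcal O(r)$. Between events,

$$rv'=-g'+\mathcal O(r),\qquad g=\frac{\chi\nu\sin s}{\eta_{m_0}},\qquad g'=\chi\nu\,\frac{m_0\cos s-2\chi\sin^3s}{\eta_{m_0}^2}.$$

The function $g'$ has two zeros per period, because $\cos s/\sin^3s$ is strictly monotone from $(0,\pi)$ onto $\mathbb R$. The threshold in (8) equals $v_0(s)+\mathcal O(r)$, where $v_0$ is its $\pi$-periodic value at $Y=1$.

Remove $\delta$-neighborhoods of the zeros of $g'$ and of $\sin s$. On the remaining intervals, $|g'|$ and $v_0$ have uniform positive lower bounds. Each stretch without events there has length $\mathcal O_\delta(r)$.

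Between consecutive events in these intervals, $v$ runs from $0$ to $-\operatorname{sgn}(g')v_0+\mathcal O_\delta(r)$. Its slope is constant up to a factor $1+\mathcal O_\delta(r)$, so its mean is $-\frac12\operatorname{sgn}(g')v_0+\mathcal O_\delta(r)$. The leading term is antiperiodic. The integral over the period is therefore $\mathcal O(\delta)+\mathcal O_\delta(r)$, which proves the claim.

### B. Convergence above the Threshold

Let $X_n$ be the value of $(z,m)$ at $s=2\pi n$, and write (11) as $\dot X=\omega_rf(X)$. Section 4 and Part A give

$$X_{n+1}=X_n+2\pi r\big(f(X_n)+o(1)\big), \tag{A.1}$$

uniformly on compact sets.

Since $\Phi$ is strictly concave and $m(0)=\mathcal H/(H^*\Gamma(0))>m_-$, the average solution converges to $X^*=(0,m_+)$. The Jacobian of $f$ at $X^*$ is diagonal with negative entries.

The discrete Gronwall inequality applied to (A.1) gives uniform approximation on every bounded interval of $t$. In a small fixed ball about $X^*$, (A.1) gives

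$$|X_{n+1}-X^*|\le(1-c_1r)|X_n-X^*|+o(r)$$

for some $c_1>0$. Choose the bounded interval so that the average solution ends arbitrarily close to $X^*$. The last inequality then extends the approximation to all later times. The variation within a period is $\mathcal O(r)$. This proves (i), apart from the bound $2a$, which follows in Part C.

### C. Rate Limit

At $m=m_+$, set $\xi_1=\nu/D$ and $\xi_2=\gamma/D^3$. Then $\lambda_\theta=\omega_r\mathcal H(2\xi_1+\xi_2)$, so (13) reads $2\xi_1+\xi_2<2/\sqrt3$.

The function $\Phi/m$ has negative derivative at $m_+$. Together with the definition of $\gamma$, this gives

$$\frac1{\xi_2}>m^3-D^3=m+\frac{D^2}{m+D}\ge\frac32D,\qquad D\xi_2=2\xi_1^2+\frac{8\xi_1}{3D}.$$

If $D\le1$, then $m^3-D^3\ge1+2(\sqrt2-1)D^2$. Hence $2\xi_1+\xi_2<(1+\frac34D^2)\xi_2<1$.

If $D>1$, then $\xi_2<2/3$ and $2\xi_1^2+4\xi_1\xi_2<2/3$. When $\xi_2>4\xi_1$, we get $2\xi_1+\xi_2<1$. Otherwise,

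$$(2\xi_1+\xi_2)^2\le4\xi_1^2+8\xi_1\xi_2<4/3 .$$

For sharpness, let $\mathcal H\downarrow\mathcal H_c$, so that $D\to(\gamma\mathcal H_c)^{1/3}$. As $\nu\to\infty$, this value is asymptotic to $\sqrt3\,\nu$, and $2\xi_1\to2/\sqrt3$. This proves (ii).

Finally, $\psi_m-\sin s$ is antiperiodic and monotone on $[0,\pi]$. Thus $|\psi_{m_+}|\le1+\pi\xi_1/2<1.91$, which completes (i).

### D. Failure below the Threshold

Averaging on compact sets does not suffice here, since $\eta$ may come arbitrarily close to zero. We use an estimate that is uniform in that singular limit.

Let $c$ be small, $r\le c^2$ and $Z=c/\sqrt r\ge1$. Suppose that a solution does not escape and eventually satisfies $|\psi|\le Z$. Then $\eta>0$. Eventually $Y=1+\mathcal O(c^2)$ and $v$ is bounded. Below, $C$ and all implied constants depend only on $\mathcal H_0$ and the fixed data in (A3).

Put $p=\eta/Y$ and $W=1-\chi\sin2s$. The zeros of $W$ are $s_j=\chi\pi/4+j\pi$, and $W=2\sin^2(s-s_j)$. For a large $n$, let

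$$I=[s_{n-1},s_{n+1}],\qquad \mu=1+p(s_n),\qquad D=\sqrt{\mu^2-1}.$$

Then $\eta_\mu=p(s_n)+W$. Since $\eta'=YW'-r\eta$, integration by parts gives

$$\eta(s_{n+1})-\eta(s_{n-1})=-r\int_I\eta-4\chi r\mathcal H\int_IW\psi\psi'. \tag{A.2}$$

*Comparison of $p$ with $\eta_\mu$.* For $|s-s_j|\le\pi/2$, the function $W'$ has constant sign between $s_j$ and $s$. Variation of constants therefore gives

$$p(s)=\big(1+\mathcal O(c^2)\big)\big(p(s_j)+W(s)\big). \tag{A.3}$$

In particular, $p\ge W/2$ on $I$.

Next, $p'-W'=-rp-pY'/Y$, where $Y'=4\chi r\mathcal H\psi\psi'$. By (7), $|p\psi'|\le C(1+p)$. Hence $|p'-W'|\le CrZ(1+p)$, and Gronwall's inequality yields $|p-\eta_\mu|\le CrZ\mu$ on $I$. Set $E=|1/p-1/\eta_\mu|$. Since $rZ\le c^2$, we obtain

$$\int_I\eta=2\pi\mu\big(1+\mathcal O(c^2)\big),\qquad WE\le\min\Big\{3,\frac{CrZ\mu}{\eta_\mu}\Big\}. \tag{A.4}$$

*The last integral in (A.2).* Let $\Delta=\psi-\psi_\mu$ and $M(s)=\int_s^{s_{n+1}}W\psi_\mu'$. By antiperiodicity, $M$ vanishes at both ends of $I$. Consequently,

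$$\int_IW\psi\psi'-\int_IW\psi_\mu\psi_\mu'=\int_I(W\psi+M)\Delta',\qquad |\Delta'|\le\nu E+Cr. \tag{A.5}$$

Since $|W\psi_\mu'|\le W+\nu W/\eta_\mu\le C$, we have $|M|\le C$. Three further bounds control (A.5).

1. On all of $I$, (A.4) and $rZ^2=c^2$ give $|W\psi|E\le Cc^2\mu/\eta_\mu$.

2. For $|s-s_n|\le\pi/2$, (A.3) gives $|M|E\le Cc^2/\eta_\mu$.

3. On the rest of $I$, the distance to the nearer endpoint is at most $C\sqrt W$. Both $W$ and $W/\eta_\mu$ increase with that distance. Since $W\le\eta_\mu$, it follows that $|M|\le CW(1+\eta_\mu^{-1/2})$. The two bounds on $WE$ in (A.4) have geometric mean at most $Cc\sqrt{\mu/\eta_\mu}$. Therefore $|M|E\le Cc\mu/\eta_\mu$.

Because $\int_I1/\eta_\mu=2\pi/D$ and $\mu/D\ge1$, the difference in (A.5) is $\mathcal O(c\mu/D)$. Also, $\Phi(\mu)=-4\chi\langle W\psi_\mu\psi_\mu'\rangle$. With $\Lambda=\mu-\mathcal H\Phi(\mu)$, equation (A.2) becomes

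$$\eta(s_{n+1})-\eta(s_{n-1})=-2\pi r\big[\Lambda+\mathcal O(c\mu+c\mathcal H\mu/D)\big].$$

*Contradiction.* By (12), $\Lambda\ge(1-\mathcal H_0/\mathcal H_c)\mu$. By (10),

$$\gamma\mathcal H\mu/D=\mathcal H(1+\gamma)-\mu+\Lambda\le C\Lambda .$$

The error term is thus $\mathcal O(c\Lambda)$. For a sufficiently small fixed $c$ and all large $n$,

$$\eta(s_{n+1})-\eta(s_{n-1})\le-\pi r(1-\mathcal H_0/\mathcal H_c).$$

This contradicts $\eta>0$ and proves (iii), with $\omega_0=\omega_r/c^2$. □

## Appendix B. Proofs of Theorem 2 and Proposition 1

Both proofs rest on an exact map over half a dither period.

### A. Half-Period Map

Let $q=Q^*/(a^2H^*)\ge0$, $\ell=a^2K/\omega$ and $w=h/H^*$, so that $\kappa=\ell q$. In this appendix, put

$$s_n=\frac\pi2+n\pi,\qquad x_n=(-1)^n\psi(s_n),\qquad w_n=w(s_n).$$

At $s=n\pi$ we have $\hat G=0$, so the held value is zero after that test. At $s_n$, it is replaced by $\hat G/h$ provided that

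$$0<|H^*|w_n<\beta/\sigma. \tag{B.1}$$

Define

$$b_n=\frac{\ell(q+x_n^2/2)}{w_n},\qquad z_n=x_n-1-\frac\pi4b_n,\qquad P(\tau)=\frac\pi4-\min\Big\{\tau,\frac\pi2\Big\}.$$

Under (B.1),

$$(-1)^n\psi(s_n+\tau)=z_n+\cos\tau+b_nP(\tau),\qquad0\le\tau\le\pi. \tag{B.2}$$

Let $\alpha=1-e^{-\pi r}$. Write $[f]=\pi^{-1}\int_0^\pi f\varpi\,d\tau$, with the weight $\varpi=\pi re^{r\tau}/(e^{\pi r}-1)$. Integrating (3) gives

$$\begin{aligned}x_{n+1}&=2-x_n+\tfrac\pi2b_n,\\ w_{n+1}&=(1-\alpha)w_n+\alpha\big\{c_0(q+z_n^2/2)+A(b_n)+B(b_n)z_n\big\},\end{aligned} \tag{B.3}$$

where $c_0=8[\cos2\tau]=8r^2/(4+r^2)$ and

$$\begin{aligned}A(b)&=A_0+A_1b+A_2b^2=4[(\cos\tau+bP)^2\cos2\tau],\\ B(b)&=B_0+B_1b=8[(\cos\tau+bP)\cos2\tau].\end{aligned}$$

For $r\le1/50$, we have $1.999r^2\le c_0\le2r^2$ and

$$\begin{gathered}1\le A_0\le1.001,\qquad1.31\le A_1\le1.52,\qquad \pi^2c_0/32\le A_2\le0.01,\\ -3r\le B_0\le0,\qquad1.14\le B_1\le1.41 .\end{gathered} \tag{B.4}$$

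To check (B.4), note that $[\cos j\tau]=r^2/(r^2+j^2)$ for even $j$. For odd $j$, this expression is multiplied by $-\coth(\pi r/2)$. These formulas give the bounds on $A_0$ and $B_0$.

At $r=0$, integration by parts gives $A_1=40/(9\pi)$ and $B_1=4/\pi$. We have $|\varpi-1|\le0.032$, $|P|\le\pi/4$, $\langle|\cos\tau\cos2\tau|\rangle\le1/2$ and $\langle|\cos2\tau|\rangle=2/\pi$. The weight therefore changes $A_1$ by at most $0.101$, and $B_1$ by at most $0.128$.

Finally,

$$A_2=\frac{\pi^2c_0}{32}+\frac4\pi\int_0^{\pi/4}\Big(\frac{\pi^2}{16}-u^2\Big)\Big(\varpi(\tfrac\pi4+u)-\varpi(\tfrac\pi4-u)\Big)\sin2u\,du .$$

The last term lies in $[0,0.41r]$, because the slope of $\varpi$ lies in $[0,1.032r]$.

### B. Periodic Solution

Condition (15) gives $r\le1/50$ and $r/6\le\ell\le2r$. A fixed point of (B.3) is determined by

$$x=1+\frac\pi4b,\qquad w=c_0q+A(b),\qquad bw=\ell(q+x^2/2). \tag{B.5}$$

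The difference $bw-\ell(q+x^2/2)$ is negative at $b=0$ and positive for large $b$. Hence a root $b>0$ exists. By (B.4), $x\le A(b)\le w$.

We now check (B.1). If $b\le1/2$, then $w\le2+\kappa$, since $c_0\le\ell$. If $b>1/2$, the last equation of (B.5) gives $w\le2\kappa+0.06w$. In both cases $w\le2+3\kappa$. By (15), condition (B.1) holds in a neighborhood of the fixed point. The fixed point thus defines a periodic solution of the loop.

The inequality $bA(b)\le\kappa+0.02x^2$ gives $1.29b^2+0.96b\le\kappa+0.02$. Hence $b\le\max\{0.021,\sqrt{\kappa/1.29}\}$. By (B.2), $|\psi|\le1+\pi b/4$, and (16) follows.

### C. Exponential Stability

Put $F=A_1+2A_2b-\pi B(b)/4$ and

$$L=\frac{\pi\ell x}{2w},\qquad U=\frac{\pi\alpha bB(b)}{4w},\qquad V=\frac{b(A_1+2A_2b)}{w}.$$

The Jacobian of (B.3) with respect to $(x,w)$ is

$$\begin{pmatrix}L-1&-\pi b/(2w)\\ \alpha\big(B(b)+\ell xF/w\big)&1-\alpha-\alpha bF/w\end{pmatrix}.$$

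Its characteristic polynomial is

$$\Pi(\zeta)=(\zeta+1-L)(\zeta-1+\alpha)+U(1-\zeta)+\alpha V(1+\zeta).$$

Here $0<L,\alpha\le0.063$, $0<V\le2$ and $U+V>0$.

We need an upper bound on $U$ that is independent of $q$. Set $\rho=c_0b/\ell$. By (B.4)–(B.5),

$$(1-\rho)w=A(b)-c_0x^2/2\ge1.3\,b. \tag{B.6}$$

Thus $\rho<1$, and

$$\frac{b^2}{w}\le\frac{\ell\rho(1-\rho)}{1.3c_0}\le\frac{\ell}{5.2c_0},\qquad U\le\frac{1.41\pi^2r\ell}{20.8c_0}<0.67 .$$

For lower bounds, let $d=\pi\ell/(4w)$. We have $1.5\le\alpha/\ell\le6\pi$ and $bB(b)\ge0.7b^2-5.2r^2$. Therefore,

$$L=d(2+\pi b/2),\qquad U\ge d(1.05b^2-0.04). \tag{B.7}$$

These estimates yield

$$\begin{aligned}\Pi(-1)&=L(2-\alpha)+2U>0,\\ \Pi(0)&\le-0.937^2+0.67+0.126<0,\\ \Pi(1-\alpha)&\ge\alpha(U+V)>0 .\end{aligned}$$

One eigenvalue lies in $(-1,0)$ and the other in $(0,e^{-\pi r})$. The state between samples depends smoothly on $(x_n,w_n)$, so the periodic solution is locally exponentially stable.

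### D. Convergence Rate

Condition (17) reads $q\le\ell^2/(32r^6)$, and it implies $q\le\ell^2/(4c_0^3)$. We claim that $c_0q\le\frac12+b^2$.

If $\rho>1/2$, then $b^2>\ell^2/(4c_0^2)\ge c_0q$. If $\rho\le1/2$, then (B.5)–(B.6) give $c_0q\le\rho w\le2\rho A(b)$. Since $2\rho\le\min\{1,0.48b\}$, this is at most $0.49b+0.74b^2\le\frac12+b^2$.

Consequently, $w\le1.51+1.52b+1.01b^2$. Set $L_0=\pi\ell/4=dw$. By (B.7), $L+U-L_0\ge0.45d$ and $U\ge-0.04d$. Hence

$$\Pi(L_0-1)=(L+U-L_0)(2-L_0-\alpha)+\alpha U+\alpha VL_0>0 .$$

The negative eigenvalue therefore has modulus below $1-L_0<e^{-\pi\ell/4}$. The positive one is below $e^{-\pi r}\le e^{-\pi\ell/4}$. Each step lasts $\pi/\omega$, so the rate exceeds $\omega\ell/4=\lambda/2$. This proves Theorem 2. □

### E. Nonlocal Convergence

In Proposition 1, $\kappa=\nu/\mathcal H$ is fixed, while $\ell$ and $c_0q$ are $\mathcal O(r)$. Condition (B.1) holds on compact subsets of $\{w>0\}$ for large $\omega$, since $H^*\to0$. The first samples are $x_0=\psi(0)+1$ and $w_0=w(0)+\mathcal O(r)$.

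On such compact sets, (B.3) gives

$$\begin{aligned}z_{n+1}&=-z_n-\frac\pi4(b_{n+1}-b_n),\\ w_{n+1}-w_n&=\pi r\Big(1+\frac{40}{9\pi}b_n+\frac4\pi b_nz_n-w_n\Big)+\mathcal O(r^2).\end{aligned}$$

In particular, $b_{n+1}=b_n+\mathcal O(r)$ and $z_{n+1}=-z_n+\mathcal O(r)$. Taking the second difference of $b_n=(\kappa+\ell x_n^2/2)/w_n$, we find

$$\begin{aligned}z_{n+2}-z_n&=-\frac\pi4(b_{n+2}-2b_{n+1}+b_n)\\&=-\frac{\pi\ell(1+\pi b_n/4)+2\pi rb_n^2}{w_n}\,z_n+\mathcal O(r^2).\end{aligned}$$

The even samples thus obey a recursion of the form (A.1) for the system

$$\dot w=\omega_r\Big(1+\frac{40}{9\pi}b-w\Big),\qquad \dot z=-\frac{\lambda(1+\pi b/4)+\omega_rb^2}{w}\,z,\qquad b=\frac\kappa w .$$

Every solution with $w(0)>0$ converges to the unique equilibrium with $w>0$. There, $z=0$, $b^2<9\pi\kappa/40$, and the Jacobian is diagonal with negative entries. The argument of Appendix A, Part B, gives approximation uniformly in time. Equation (B.2) then yields the bound in Proposition 1. □
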